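\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bG}{\overline{G}}

\begin{document}
\begin{frontmatter}

\title{On the Number of Securely Distinguishable Modes for Switching Systems
Subject to Causal Sparse Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many modes of order $n$ a noise-free, discrete-time linear switching
system can have if the active mode must be recovered with probability one. A
causal attacker corrupts fixed sets of $\sigma$ out of $p$ sensors and $\rho$
out of $m$ actuators, with $1\le\rho<\min(m,n)$, and the input may be random.
Let $r=p-2\sigma$. The answer is $1$ for $r\le\rho$, it is
$\lfloor n/r\rfloor+1$ for $r=\rho+1$, and it is unlimited exactly when
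$r>2\rho$. For $\rho+2\le r\le2\rho$ it is superpolynomial and at most
exponential in $n$. Within this range it is exponential if $r\ge3(\rho+1)/2$,
and at most $2^{O(\sqrt n)}$ if $r<4(\rho+1)/3$. An example with three attacked
actuators displays all five behaviors.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A Cyber-Physical System (CPS) often operates in one of finitely many regimes. A
switching system describes it by attaching a linear dynamics, called a mode, to
each regime. If the active mode is not reported to the controller, it has to be
inferred from the continuous signals, which cross a network and may be tampered
with.

This paper is about the limits of this inference. Our starting point is
\citet{FDD}, who introduce secure mode distinguishability and give conditions
for a pair of modes, when $\sigma$ out of $p$ sensors and $\rho$ out of $m$
actuators are attacked. In their definition the sensor attack is arbitrary,
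while the actuator attack is \emph{generic}. The bound they derive on the number
of sensors, for autonomous modes, is $p>2\sigma$. A natural improvement would be
a guarantee against \emph{every} causal actuator attack. We show that, if
$p\le2\sigma+2\rho$, no estimator can give this guarantee once the number of
modes exceeds a bound that depends on their order.

Limits on the number of attacked devices are well understood for a single linear
system; see \citet{FTD} for state estimation, and \citet{PDB} and \citet{ST} for
attack identification. For systems with a hidden mode, \citet{YZF} bound the
number of tolerable attacks and count the models that their estimator must run,
and \citet{KY} give sufficient conditions for discarding false modes. The use of
a random input to expose an attacker who cannot predict it is the idea of
watermarking \citep{MS,SK}. To our knowledge, no earlier work bounds the number
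of modes that can be securely distinguished.

The closest combinatorial problem is that of $s$-comparable $r$-tuples, studied
by \citet{GL} after a question of Loh. Two tuples are $s$-comparable if one is
strictly smaller than the other in at least $s$ coordinates. Our problem reduces
to this one, with $s=\rho+1$, for diagonal matrices of pure delays. In that case
the pigeonhole principle gives a polynomial bound. We show that coupled dynamics
behave very differently.

\subsubsection{Contribution.}
We consider noise-free modes of order $n$, fixed sets of attacked devices,
$1\le\rho<\min(m,n)$, and an attacker who sees the past and present input but
not its future. Let $r=p-2\sigma$, and let $N^*(n)$ be the largest number of
modes that can be distinguished with probability one. We prove the following.
\begin{enumerate}
\item $N^*(n)=1$ if $r\le\rho$, $N^*(n)=\lfloor n/r\rfloor+1$ if $r=\rho+1$, and
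$N^*(n)=\infty$ if $r>2\rho$ (Theorem~\ref{thm:exact}).
\item If $\rho+2\le r\le2\rho$, then $N^*(n)\le2^{O(n)}$. If moreover
$r<4(\rho+1)/3$, then $N^*(n)\le2^{O(\sqrt n)}$ (Theorem~\ref{thm:upper}).
\item If $\rho+2\le r\le2\rho$, then $N^*(n)$ grows faster than every
polynomial. If moreover $r\ge3(\rho+1)/2$, then $N^*(n)=2^{\Theta(n)}$
(Theorem~\ref{thm:lower}).
\end{enumerate}
Thus $2\sigma+2\rho+1$ sensors are necessary and sufficient for arbitrarily many
modes of a given order, and $2\sigma+\rho+2$ for superpolynomially many. The
upper bounds hold for every dwell time and every feedback law, and beyond them
the worst-case error probability is at least $1/2$. The constructions need only
$\rho+1$ actuators and dwell time $2n$. We do not determine the order of
$\log N^*(n)$ for $\rho+2\le r<3(\rho+1)/2$.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:criterion}
reduces it to an algebraic condition and settles the cases with an exact answer.
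Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper bounds and the
constructions. Section~\ref{sec:example} gives an example.

\subsubsection{Notation.}
Let $\K=\R(z)$. The degree of an element of $\K$ is the degree of its numerator
minus that of its denominator, and $\deg0=-\infty$. The degree of a matrix is
the largest degree of its entries. The proper functions, of degree at most $0$,
form a discrete valuation ring $\cP$ with maximal ideal $z^{-1}\cP$ and residue
field $\R$. For a matrix $F$, $L(F)$ is the $\cP$-module generated by its
columns. For a finitely generated $\cP$-module $\cM$, $\widehat\cM$ is the real
vector space $\cM/z^{-1}\cM$. By Nakayama's lemma, a set generates $\cM$ if and
only if it spans $\widehat\cM$. Logarithms are in base $2$. Constants in
asymptotic bounds on $N^*(n)$ depend only on $\rho$.

\section{Problem Formulation}\label{sec:problem}

Let $Q=\{1,\dots,N\}$. In mode $i\in Q$ the attacked system is
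\begin{equation}\label{eq:system}
\begin{aligned}
x(t+1)&=A_ix(t)+B_i[u(t)+v(t)],\\
y(t)&=C_ix(t)+w(t),
\end{aligned}
\end{equation}
with $x(t)\in\R^n$, $u(t),v(t)\in\R^m$ and $y(t),w(t)\in\R^p$. The mode and
$x(0)$ are unknown, and the mode is constant during a dwell time $T$. We always
write $r=p-2\sigma$.

\begin{assum}
We have $1\le\rho<\min(m,n)$. The attack $v$ is supported on at most $\rho$
actuators and $w$ on at most $\sigma$ sensors. These two sets are unknown and
constant in time.
\end{assum}

The controller computes $u(t)$ from the earlier inputs, from $y(0),\dots,y(t)$
and from private randomness. At time $T$ it estimates the mode.

\begin{assum}\label{ass:causal}
The attack is causal. The attacker knows the models, the active mode and the
controller's strategy, and has a random seed independent of the controller's
randomness. The seed determines $x(0)$ and the attacked sets. Given the seed,
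$v(t)$ is a measurable function of $u(0),\dots,u(t)$, and $w(t)$ of
$u(0),\dots,u(t-1)$.
\end{assum}

\begin{defn}
A family of modes is \emph{secure} if, for some $T$, some controller finds the
active mode with probability one, for every mode, initial state and attack. For
given $m,p,\sigma,\rho$, the supremum of the sizes of secure families of order
$n$ is $N^*(n)$.
\end{defn}

\begin{rem}
If the actuator attack is only generic, as in \citet{FDD}, there is nothing to
count. With $p=2\sigma+1$, the first-order modes in which every clean sensor
reads $i\,[u_1(t-1)+v_1(t-1)]$, $i=1,2,\dots$, are pairwise distinguishable in
that sense.
\end{rem}

\section{Distinguishability under causal attacks}\label{sec:criterion}

Let $G_i=C_i(zI-A_i)^{-1}B_i$ and $\chi_i=\det(zI-A_i)$. For $r\ge1$ and a set
$\Gamma$ of $2\sigma$ sensors, let $\bG_i\in\K^{r\times m}$ be $G_i$ without the
rows in $\Gamma$. We use the standard identity
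\begin{equation}\label{eq:minor}
\det(zI-A)\det\bigl(C(zI-A)^{-1}B\bigr)=
\det\begin{bmatrix}zI-A&B\\-C&0\end{bmatrix}.
\end{equation}
Take $A=\mathrm{diag}(A_i,A_j)$. For any real $B',B''$, every minor of
$[C_i(zI-A_i)^{-1}B'\ \ C_j(zI-A_j)^{-1}B'']$ then becomes a polynomial when
multiplied by $\chi_i\chi_j$. In particular, nonzero minors of $[G_i\ G_j]$ have
degree at least $-2n$. Likewise, those of $G_i$ have degree at least $-n$.

Imitating one mode by another is an exact model matching problem, and such
problems are governed by the structure at infinity \citep{MK}. The quantity we
need is the following.

\begin{defn}
For matrices $F,G$ over $\K$ with the same number of rows, let $\cM=L(F)+L(G)$.
The \emph{lead} $\nu(F,G)$ is the least number of generators of $\cM/L(G)$.
\end{defn}

The module $\cM$ is free of rank $q=\operatorname{rank}[F\ G]$, and $\nu(F,G)$
is the codimension of the image of $L(G)$ in $\widehat\cM\cong\R^q$. The images
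of $L(F)$ and $L(G)$ together span $\widehat\cM$, so
\begin{equation}\label{eq:sum}
\nu(F,G)+\nu(G,F)\le q .
\end{equation}
The lead is additive over block diagonal matrices. It does not change if $F$ and
$G$ are multiplied on the left by the same invertible matrix, or padded with
zeros.

\begin{lem}\label{lem:imitate}
Let $1\le r\le2\rho$. Suppose that $\nu(\bG_i,\bG_j)\le\rho$ and
$\nu(\bG_j,\bG_i)\le\rho$ for some $\Gamma$. Then there are causal attacks on
modes $i$ and $j$ that produce the same output for every input.
\end{lem}

\begin{pf}
Call the two leads $a$ and $b$, in this order, and let $k=\max(a,q-\rho)$. Since
$q\le2\rho$, we have $k\le\rho$ and $q-k\le\rho$. By \eqref{eq:sum} and
$b\le\rho$, we also have $k\le q-b$.

In $\widehat\cM$, the columns of $\bG_i$ span dimension $q-b$ and those of
$\bG_j$ span dimension $q-a$. Choose $a$ columns of $\bG_i$ that span a
complement of the latter space. Extend them to $k$ independent columns of
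$\bG_i$, and complete to a basis with $q-k$ columns of $\bG_j$. The chosen
columns generate $\cM$, which contains the columns of $\bG_i-\bG_j$. Hence
\begin{equation}\label{eq:match}
\bG_i(I+V_i)=\bG_j(I+V_j)
\end{equation}
for proper $m\times m$ matrices $V_i,V_j$, each with at most $\rho$ nonzero
rows.

Take $x(0)=0$, with $v=V_iu$ in mode $i$ and $v=V_ju$ in mode $j$. Before the
sensor attack, the two outputs are strictly causal in $u$ and agree outside
$\Gamma$. Split $\Gamma$ into two halves. In mode $i$, overwrite the first half
with the values of mode $j$. In mode $j$, overwrite the second half with the
values of mode $i$. The outputs now coincide. \hfill$\square$
\end{pf}

\begin{lem}\label{lem:parity}
Suppose that $\nu(\bG_j,\bG_i)>\rho$ for some $\Gamma$, and let $\Delta$ be a
set of at most $\rho$ actuators. There is a polynomial row vector $\pi$ of
length $p$ and degree at most $2n$, vanishing on $\Gamma$, such that:
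\begin{enumerate}
\item $\pi C_k(zI-A_k)^{-1}$ is polynomial for $k=i,j$;
\item the entries of $\pi G_j$ indexed by $\Delta$ are zero;
\item $\deg\pi G_j>\deg\pi G_i$.
\end{enumerate}
\end{lem}

\begin{pf}
Let $W$ be the $\K$-span of the columns of $\bG_j$ indexed by $\Delta$, and let
$d=\dim W\le\rho$. The image $\cM'$ of $\cM$ in $\K^r/W$ is free of rank $q-d$.
In $\widehat{\cM'}$, the image of $L(\bG_i)$ has dimension at most
$q-\nu(\bG_j,\bG_i)<q-d$. Choose a basis of this image among the columns of
$\bG_i$, and complete it to a basis of $\widehat{\cM'}$ with columns of $\bG_j$.
Let $g$ be one of the latter.

The chosen columns form a $\cP$-basis of $\cM'$. Together with $d$ columns
spanning $W$, they form a $\K$-basis of the span of $\cM$. Let $\varphi$ be the
coordinate of $g$ in this basis. Then $\varphi(g)=1$, $\varphi$ vanishes on $W$,
and $\varphi$ is strictly proper on each column of $\bG_i$.

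Select $q$ rows on which the basis has a nonzero determinant $\delta$. For
$x\in\K^p$, define $\pi x$ as $\chi_i\chi_j$ times the same determinant with $g$
replaced by $x$. By Cramer's rule, $\pi$ acts as $\chi_i\chi_j\delta\varphi$ on
the columns of $\bG_i$ and $\bG_j$. This gives the last two properties. By
\eqref{eq:minor}, the first property holds and $\pi$ is polynomial. Its degree
is at most $2n$ because the cofactors are proper. \hfill$\square$
\end{pf}

\begin{prop}\label{prop:criterion}
Let $1\le r\le2\rho$. A family is secure if and only if
\begin{equation}\label{eq:criterion}
\max\{\nu(\bG_i,\bG_j),\,\nu(\bG_j,\bG_i)\}>\rho
\end{equation}
for all $i\ne j$ and all $\Gamma$ with $|\Gamma|=2\sigma$. If this holds, $T=2n$
and independent standard Gaussian inputs suffice. If it fails, every controller
has worst-case error probability at least $1/2$.
\end{prop}

\begin{pf}
If \eqref{eq:criterion} fails, the estimate has the same distribution in the two
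situations of Lemma~\ref{lem:imitate}. In one of them it is wrong with
probability at least $1/2$.

Assume \eqref{eq:criterion}. A \emph{hypothesis} $(i,\Delta_i,\Gamma_i)$
consists of a mode, $\rho$ actuators and $\sigma$ sensors. It is
\emph{consistent} if some initial state and some signals $v,w$ supported on these
sets reproduce the data in mode $i$. For each pair of hypotheses with modes
$i\ne j$, fix $\Gamma\supseteq\Gamma_i\cup\Gamma_j$ of size $2\sigma$. Say that
the one with mode $j$ \emph{beats} the other if $\nu(\bG_j,\bG_i)>\rho$. By
\eqref{eq:sum} and \eqref{eq:criterion}, each pair has exactly one winner.

Fix the attacker's seed and a true hypothesis $(i,\Delta_i,\Gamma_i)$. Suppose
that $(j,\Delta_j,\Gamma_j)$ beats it. Take $\pi=\sum_t\pi_tz^t$ from
Lemma~\ref{lem:parity} with $\Delta=\Delta_j$, and write
$\pi G_k=\sum_tR_{k,t}z^t$ for $k=i,j$. The coefficient of $z^{-1}$ in
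$\pi C_k(zI-A_k)^{-1}$ is $\sum_t\pi_tC_kA_k^t$, and it is zero. Therefore every
trajectory of mode $k$ with $w$ supported in $\Gamma$ satisfies
\[
\sum_t\pi_ty(t)=\sum_tR_{k,t}[u(t)+v(t)].
\]
Let $\tau=\deg\pi G_j$, so that $0\le\tau<2n$. If $(j,\Delta_j,\Gamma_j)$ is
consistent, then
\[
\sum_{t\le\tau}R_{j,t}u(t)=\sum_{t<\tau}R_{i,t}[u(t)+v(t)],
\]
where $v$ is the true attack. Here $R_{j,\tau}\neq0$, and by causality all terms
other than $R_{j,\tau}u(\tau)$ are determined by $u(0),\dots,u(\tau-1)$. So this
event has probability zero.

Thus, almost surely, the true hypothesis is consistent and beats every
consistent hypothesis with another mode. No hypothesis with a wrong mode then
has this property. The controller returns the mode of any hypothesis that has
it. \hfill$\square$
\end{pf}

\begin{rem}\label{rem:realize}
Let $F_1,\dots,F_N$ be strictly proper matrices of the same size, with at most
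$r$ rows and $m$ columns, each realizable with at most $n$ states. Pad them with
zeros to size $r\times m$, and add disconnected states with zero dynamics to
reach order $n$. Set $G_i=EF_i$, where $E\in\R^{p\times r}$ is a Vandermonde
matrix with distinct nodes. Any $r$ rows of $E$ are independent, so
$\nu(\bG_i,\bG_j)=\nu(F_i,F_j)$ for every $\Gamma$. All our families are
specified in this way.
\end{rem}

\begin{thm}\label{thm:exact}
We have $N^*(n)=1$ if $r\le\rho$, $N^*(n)=\lfloor n/r\rfloor+1$ if $r=\rho+1$,
and $N^*(n)=\infty$ if $r>2\rho$.
\end{thm}

\begin{pf}
If $1\le r\le\rho$, then \eqref{eq:criterion} fails by \eqref{eq:sum}. If
$r\le0$, the overwriting step of Lemma~\ref{lem:imitate} applies to the set of
all sensors.

Let $r=\rho+1$ and fix $\Gamma$. Then $\nu(\bG_i,\bG_j)>\rho$ means that $q=r$
and $L(\bG_j)\subseteq z^{-1}\cM$. Equivalently, $\bG_i$ has rank $r$ and
$L(\bG_j)\subseteq z^{-1}L(\bG_i)$. So a secure family has at most one mode with
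$\operatorname{rank}\bG_i<r$. For each other mode, the largest degree of an
$r\times r$ minor lies in $[-n,-r]$. By the Cauchy--Binet formula, any two of
these numbers differ by at least $r$, so there are at most $\lfloor n/r\rfloor$
of them. The bound is attained by the zero matrix together with $z^{-k}I_r$,
$1\le k\le\lfloor n/r\rfloor$.

Let $r>2\rho$ and let $N$ be arbitrary. Take $F_i=z^{-1}D_i$, realized with
$A_i=0$, for generic real $r\times(\rho+1)$ matrices $D_i$. Fix $i\ne j$ and
choose $\rho$ columns from each of $D_i$ and $D_j$. If column $k$ of $D_i$ is
not chosen, then column $k$ of $D_i-D_j$ is generically outside the span of the
$2\rho$ chosen columns. Let $u'$ consist of the first $\rho+1$ entries of
$u(0)$. For almost every $u'$, the vector $(D_i-D_j)u'$ avoids all these spans.
Then no attacks make $y(1)$ equal in two modes. \hfill$\square$
\end{pf}

Without Assumption~\ref{ass:causal}, the order of the modes no longer helps.

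\begin{prop}\label{prop:preview}
Suppose that the input is open-loop and that the attacker learns all of it
before choosing $x(0)$, $v$ and $w$. Then the largest size of a secure family is
$1$ if $r\le\rho$, it is $2$ if $\rho<r\le2\rho$, and it is unlimited if
$r>2\rho$.
\end{prop}

\begin{pf}
The first and last cases follow from the previous proof. Let $\rho<r\le2\rho$
and fix $\Gamma$. Among three modes, there are two for which $\bG_i$ and $\bG_j$
both have rank at most $\rho$, or both have rank at least $\rho$. In either
case, each column space has codimension at most $\rho$ in their sum. The
selection in Lemma~\ref{lem:imitate}, made over $\K$, gives \eqref{eq:match}
with possibly improper $V_i,V_j$. Expanded at $z=\infty$, the signals $V_iu$ and
$V_ju$ start at a finite, possibly negative, time. Run each mode from rest from
that time, and take the state reached at time $0$ as $x(0)$. The outputs agree
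outside $\Gamma$, and we conclude as in that lemma.

Conversely, take $F_1=0$ and $F_2=z^{-1}I_{\rho+1}$, with $A_1=A_2=0$, and let
all entries of $u(0)$ be nonzero. A nonzero vector in the image of $E$ has at
least $2\sigma+1$ nonzero entries. Hence $y(1)$ has at most $\sigma$ nonzero
entries in mode $1$, and more than $\sigma$ in mode $2$. \hfill$\square$
\end{pf}

\section{Upper bounds on the number of modes}\label{sec:upper}

Condition \eqref{eq:criterion} forces an asymmetry in every pair of modes. We
first show that a matrix of low rank over $\K$ allows only a limited amount of
asymmetry.

\begin{lem}\label{lem:asym}
Let $\Phi\in\K^{N\times N}$ have rank at most $\kappa$, and let $H$ and $\mu$ be
positive integers. Suppose that $-H\le\deg\Phi_{ab}\le0$ for all $a,b$, and that
$|\deg\Phi_{ab}-\deg\Phi_{ba}|\ge\mu$ for $a\ne b$. Then
$N\le12^{6\kappa H/\mu}$.
\end{lem}

\begin{pf}
For a nonempty index set $S$, consider the submodule of $(\cP/z^{-H}\cP)^N$
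generated by the columns indexed by $S$. It is a quotient of a free module of
rank at most $\kappa$, so its length, that is, its real dimension, is at most
$\kappa H$. The same holds for the rows. Let $\ell(S)\le2\kappa H$ be the sum of
the two lengths. Neither length increases when $S$ shrinks.

We claim that if $|S|\ge2$, then some $S'\subset S$ has $|S'|\ge|S|/12$ and
$\ell(S')\le\ell(S)-\mu/3$. Starting from all indices, this step can be repeated
at most $6\kappa H/\mu$ times and ends at a singleton, which proves the lemma.

Call $(a,b)\in S^2$ \emph{row-small} if
\[
\deg\Phi_{ab}\le\max_{c\in S}\deg\Phi_{ac}-\mu/3 .
\]
Define \emph{column-small} in the same way, with $\Phi_{cb}$ in place of
$\Phi_{ac}$. Suppose that, for some $a\in S$, the set $S'$ of all $b$ with
$(a,b)$ row-small has at least $|S|/12$ elements. The $a$-th coordinate maps the
column module of $S$ onto a module of length $H+\max_{c\in S}\deg\Phi_{ac}$. It
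maps the column module of $S'$ onto a submodule whose length is smaller by at
least $\mu/3$. So the claim holds. The same argument applies if some column has
at least $|S|/12$ column-small entries.

Otherwise, draw $a,b,c$ uniformly and independently from $S$. The event $a=b$
has probability at most $1/2$. Each of $(a,b)$, $(a,c)$, $(b,c)$, $(b,a)$ is
row-small with probability less than $1/12$. Each of $(a,c)$, $(b,c)$ is
column-small with probability less than $1/12$. Some outcome avoids all seven
events. Then consecutive terms of $\Phi_{ab},\Phi_{ac},\Phi_{bc},\Phi_{ba}$ have
degrees differing by less than $\mu/3$, contrary to the hypothesis.
\hfill$\square$
\end{pf}

A \emph{lattice} is a finitely generated $\cP$-submodule $L\subset\K^r$ of rank
$r$. It has \emph{radius} at most $D$ if
$z^{-D}\cP^r\subseteq L\subseteq z^D\cP^r$. For two lattices $L,L'$, the Smith
form gives a basis $b_1,\dots,b_r$ of $L$ and unique integers
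$\lambda_1\ge\dots\ge\lambda_r$ such that the vectors $z^{-\lambda_l}b_l$ form a
basis of $L'$. We call the $\lambda_l$ the \emph{delays} of $L'$ with respect to
$L$. Exchanging $L$ and $L'$ changes their signs.

The number of positive delays is the least number of generators of $(L+L')/L'$.
The number of nonpositive delays is the least number of generators of
$L'/(L'\cap z^{-1}L)$. We write $[\lambda]_\mu=\max(-\mu,\min(\mu,\lambda))$.

The next lemma turns a relation between lattices into a matrix of low rank by
means of determinants, in the spirit of the exterior algebra method of
\citet{Lov}.

\begin{lem}\label{lem:clip}
Let $D,\mu$ be positive integers, and let $L_1,\dots,L_N\subset\K^r$ be lattices
of radius at most $D$. Suppose that the delays of each pair satisfy
$|\sum_l[\lambda_l]_\mu|\ge\mu$. Then $\log N\le c_rD/\mu$, where $c_r$ depends
only on $r$.
\end{lem}

\begin{pf}
Let $g_a$ be a basis matrix of $L_a$. For $\Theta\in\R^{2r\times r}$, set
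\[
\Phi_{ab}=\det\bigl([z^{-\mu}g_a\ \ g_b]\,\Theta\bigr).
\]
By the Cauchy--Binet and Laplace expansions, $\Phi_{ab}$ is a fixed bilinear
form in the minors of $g_a$ and those of $g_b$. Hence $\Phi$ has rank at most
$4^r$.

By Nakayama's lemma, for generic $\Theta$ the columns of
$[z^{-\mu}g_a\ g_b]\Theta$ form a basis of $z^{-\mu}L_a+L_b$, for all $a,b$.
This lattice has radius at most $D$, so $|\deg\Phi_{ab}|\le rD$. If $\lambda_l$
are the delays of $L_b$ with respect to $L_a$, then
\begin{align*}
\deg\Phi_{ab}&=\deg\det g_a-\textstyle\sum_l\min(\mu,\lambda_l),\\
\deg\Phi_{ba}&=\deg\det g_a-\textstyle\sum_l\lambda_l-\sum_l\min(\mu,-\lambda_l).
\end{align*}
Subtracting gives $\deg\Phi_{ba}-\deg\Phi_{ab}=\sum_l[\lambda_l]_\mu$. Apply
Lemma~\ref{lem:asym} to $z^{-rD}\Phi$ with $H=2rD$. \hfill$\square$
\end{pf}

\begin{prop}\label{prop:lattices}
Let $e,k,D$ be positive integers with $r>2ke$. Let $L_1,\dots,L_N\subset\K^r$ be
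lattices of radius at most $D$. Suppose that, in each pair, one lattice has at
most $e$ nonpositive delays with respect to the other. Then
$\log N=O(D^{1/k})$, with a constant depending only on $r$.
\end{prop}

\begin{pf}
We use induction on $k$. If $k=1$, each suitably ordered pair has
$\sum_l[\lambda_l]_1\ge r-2e\ge1$, and Lemma~\ref{lem:clip} applies.

Let $k\ge2$ and $\mu=\lceil D^{1-1/k}\rceil$. Call two lattices \emph{close} if
at most $e$ of their delays exceed $\mu$ and at most $e$ are less than $-\mu$. A
pair of the family that is not close, suitably ordered, has at most $e$
nonpositive delays and at least $e+1$ delays above $\mu$. It therefore has
$\sum_l[\lambda_l]_\mu\ge\mu$. By Lemma~\ref{lem:clip}, a maximal subfamily
without close pairs has at most $2^{c_rD/\mu}$ members. Every lattice of the
family is close to one of them. It remains to count the lattices $L_a$ close to
a given one, which we take to be $\cP^r$ after a change of basis.

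For each such $L_a$, choose a basis $b_1,\dots,b_r$ of $\cP^r$ such that the
$z^{-\lambda_l}b_l$ form a basis of $L_a$. Closeness means that
$\lambda_{e+1}\le\mu$ and $\lambda_{r-e}\ge-\mu$. Choose generic real subspaces
$U_0\subset W_0\subset\R^r$ of dimensions $e$ and $r-e$. Then, for all these
finitely many bases, $U_0$ is complementary to the span of the $b_l(\infty)$
with $l>e$, and $W_0$ to the span of those with $l>r-e$.

Let $U\subset W$ be the $\K$-spans of $U_0$ and $W_0$. A real basis of $W_0/U_0$
identifies $W/U$ with $\K^{r-2e}$, and the image of $\cP^r\cap W$ with
$\cP^{r-2e}$. Let $\Lambda_a$ be the image of $L_a\cap W$ in $W/U$. We show that
it has radius at most $\mu$, using coordinates in the basis $b_l$.
\begin{itemize}
\item By the choice of $W_0$, the last $e$ coordinates of any $x\in W$ are
$\cP$-linear combinations of the first $r-e$. If $x\in L_a$, those have degree
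at most $-\lambda_{r-e}\le\mu$. Hence $\Lambda_a\subseteq z^\mu\cP^{r-2e}$.
\item Let $x\in z^{-\mu}(\cP^r\cap W)$. By the choice of $U_0$, we can cancel
its first $e$ coordinates by subtracting an element of $z^{-\mu}(\cP^r\cap U)$.
The other coordinates still have degree at most $-\mu\le-\lambda_{e+1}$, so the
result lies in $L_a\cap W$. Hence $z^{-\mu}\cP^{r-2e}\subseteq\Lambda_a$.
\end{itemize}

The module $\Lambda_b/(\Lambda_b\cap z^{-1}\Lambda_a)$ is a quotient of
$(L_b\cap W)/(L_b\cap z^{-1}L_a\cap W)$, which is a submodule of
$L_b/(L_b\cap z^{-1}L_a)$. Over a principal ideal domain, submodules and
quotients need no more generators than the module itself. So the $\Lambda_a$
satisfy the hypothesis with the same $e$, in dimension $r-2e>2(k-1)e$. By
induction,
\[
\log N\le c_rD/\mu+O(\mu^{1/(k-1)})=O(D^{1/k}).
\]
\hfill$\square$
\end{pf}

\begin{thm}\label{thm:upper}
Let $\rho+2\le r\le2\rho$, and let $k\ge1$ be an integer with $2k(r-\rho-1)<r$.
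Then
\[
\log N^*(n)=O(n^{1/k}).
\]
One can always take $k=1$, and one can take $k=2$ if $r<4(\rho+1)/3$.
\end{thm}

\begin{pf}
Take a secure family and fix $\Gamma$. The lattices
$L_i=L(\bG_i)+z^{-2n-1}\cP^r$ have radius at most $2n+1$.

Let $\cM=L(\bG_i)+L(\bG_j)$ have rank $q$. It has a basis $z^{-\alpha_l}b_l$,
$l\le q$, where the $b_l$ belong to a basis of $\cP^r$ and $\alpha_l\ge0$. The
number $-\sum_l\alpha_l$ is the largest degree of a $q\times q$ minor of
$[\bG_i\ \bG_j]$. So $\alpha_l\le2n$ by \eqref{eq:minor}, and
$\cM\cap z^{-2n-1}\cP^r\subseteq z^{-1}\cM$. Therefore
\[
(L_i+L_j)/L_j\cong\cM/\bigl(L(\bG_j)+\cM\cap z^{-2n-1}\cP^r\bigr)
\]
needs exactly $\nu(\bG_i,\bG_j)$ generators. By
Proposition~\ref{prop:criterion}, in each pair one lattice has at least $\rho+1$
positive delays with respect to the other. Apply
Proposition~\ref{prop:lattices} with $e=r-\rho-1$. \hfill$\square$
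\end{pf}

\section{Large secure families}\label{sec:lower}

For diagonal matrices of pure delays, $\nu(F,G)$ counts the channels on which
$F$ is faster than $G$. For $\rho<r\le2\rho$, a secure family of this kind is a
$(\rho+1)$-comparable set of $r$-tuples in $\{1,\dots,n\}^r$, so it has at most
$n^{r-\rho}$ members \citep[Proposition~1.12]{GL}. To go further we couple the
channels.

\begin{prop}\label{prop:exp}
For each $h\ge1$ there are $2^h$ strictly proper $3\times2$ matrices $F_a$,
realizable with $4h$ states, such that $\nu(F_b,F_a)=2$ whenever $a<b$.
\end{prop}

\begin{pf}
Order the words $a=(a_0,\dots,a_{h-1})\in\{0,1\}^h$ lexicographically. Put
\[
x_a=\sum_ka_kz^{-k},\qquad s_a=\sum_{k<l}a_ka_lz^{-k-l},
\]
\begin{equation}\label{eq:exp}
F_a=z^{-1}\begin{bmatrix}1&0\\x_a&z^{-h}\\s_a&z^{-h}x_a\end{bmatrix}.
\end{equation}
Storing the last $2h$ samples of each input realizes $F_a$. Note that
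$2s_a=x_a^2-\omega_a$, where $\omega_a=\sum_ka_kz^{-2k}$.

Let $a<b$ first differ at position $k$. Then $x_b-x_a$ has leading term
$z^{-k}$, and $\omega_b-\omega_a$ has leading term $z^{-2k}$. We compute the
$3\times3$ minors of $z[F_b\ F_a]$, up to sign. Omitting the second column of
$F_a$ gives
\[
\tfrac12z^{-h}\bigl((x_b-x_a)^2+(\omega_b-\omega_a)\bigr),
\]
of degree $-h-2k$. Omitting the second column of $F_b$ gives
\[
\tfrac12z^{-h}\bigl((x_b-x_a)^2-(\omega_b-\omega_a)\bigr),
\]
whose degree is smaller because the leading terms cancel. Omitting either first
column gives $z^{-2h}(x_b-x_a)$, of degree $-2h-k<-h-2k$.

By Cramer's rule, the second column of $F_a$ is a strictly proper combination of
the other three columns. These form a basis of $\cM=L(F_a)+L(F_b)$. So the image
of $L(F_a)$ in $\widehat\cM\cong\R^3$ is a line. \hfill$\square$
\end{pf}

The columns of \eqref{eq:exp} describe a point and a line through it in the
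plane over $\K$. The family is self-similar under parabolic rescaling, a device
used for a different point--line problem by \citet{LZ}.

This construction needs three rows for a lead of two. We now obtain a lead of
$d-1$ from only $d$ rows. For a $d\times d$ matrix $J$ with $J_{1d}\ne0$, define
$J^\sharp$ by
\[
J^\sharp_{kl}=J_{kl}-J_{kd}J_{1l}/J_{1d}.
\]
Its first row and last column are zero.

\begin{defn}
A \emph{$d$-chain} of length $M$ and height $D$ is a sequence $g_1,\dots,g_M$ of
$d\times d$ upper unitriangular polynomial matrices with the following
properties. All $g_a$ and $g_a^{-1}$ have degree at most $D$. For $a<b$, the
matrix $J=g_a^{-1}g_b$ has $J_{1d}\ne0$, and $J^\sharp$ is strictly proper.
\end{defn}

Let $\varphi_a$ be the first row of $g_a^{-1}$ and $\psi_b$ the last column of
$g_b$. Then $J_{1d}=\varphi_a\psi_b$ and
\begin{equation}\label{eq:schur}
J^\sharp=g_a^{-1}\Bigl(I-\frac{\psi_b\varphi_a}{\varphi_a\psi_b}\Bigr)g_b .
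\end{equation}
There are $1$-chains and $2$-chains of every length and of height $1$, namely
$g_a=1$ and $g_a=\left[\begin{smallmatrix}1&az\\0&1\end{smallmatrix}\right]$.

\begin{lem}\label{lem:chainmodes}
Given a $d$-chain of height $D$, with $d\ge2$, let $F_a$ consist of the last
$d-1$ columns of $z^{-D-1}g_a$. Then $F_a$ is strictly proper and realizable
with $(d-1)(D+1)$ states, and $\nu(F_a,F_b)\ge d-1$ for $a<b$.
\end{lem}

\begin{pf}
Storing the last $D+1$ inputs realizes $F_a$. By \eqref{eq:schur}, the columns
of $g_b-g_aJ^\sharp$ lie in $\K\psi_b$. The matrix $J^\sharp$ is strictly proper
with zero first row, so $L(F_b)\subseteq z^{-1}L(F_a)+\K\psi_b$. The columns of
$F_a$ span $\ker\varphi_a$, which does not contain $\psi_b$. Hence the image
$\cM'$ of $L(F_a)+L(F_b)$ in $\K^d/\K\psi_b$ is free of rank $d-1$, and the
image of $L(F_b)$ lies in $z^{-1}\cM'$. Thus $(L(F_a)+L(F_b))/L(F_b)$ maps onto
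$\widehat{\cM'}\cong\R^{d-1}$. \hfill$\square$
\end{pf}

The next construction starts from a lexicographic product, as is usual for
tuples \citep{GL}. For matrices this product need not be a chain, and two
additional coordinates repair it.

\begin{prop}\label{prop:lift}
Suppose that there is a $d$-chain of length $M\ge2$ and height $D$. Then for
every $h\ge1$ there is a $(d+2)$-chain of length $M^h$ and height
$6hM(2D+1)^h$.
\end{prop}

\begin{pf}
Set $\theta=2D+1$, $H=(\theta^h-1)/2$ and $\kappa=6H+1$.

\emph{Step 1: the product.} Order the words
$a=(a_{h-1},\dots,a_0)\in\{1,\dots,M\}^h$ lexicographically, and put
\[
\gamma_a=g_{a_{h-1}}(z^{\theta^{h-1}})\cdots g_{a_1}(z^\theta)\,g_{a_0}(z).
\]
The product of the factors at positions below $\ell$, and its inverse, have
degree at most $(\theta^\ell-1)/2$. In particular $\deg\gamma_a^{\pm1}\le H$.

For $a<b$, let $\ell$ be the highest position where they differ, and let
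$i=a_\ell<j=b_\ell$. Let $\Pi$ be the common product of the factors above
$\ell$. Associate with the pair the vectors
\[
\varphi=\varphi_i(z^{\theta^\ell})\,\Pi^{-1},\qquad
\psi=\Pi\,\psi_j(z^{\theta^\ell}).
\]
They are polynomial of degree at most $H$, and $\varphi\psi$ is a nonzero
polynomial. Moreover,
\begin{equation}\label{eq:contract}
\deg\Bigl[\gamma_a^{-1}\Bigl(I-\frac{\psi\varphi}{\varphi\psi}\Bigr)
\gamma_b\Bigr]\le-1 .
\end{equation}
Indeed, by \eqref{eq:schur} this matrix is
$(g_i^{-1}g_j)^\sharp(z^{\theta^\ell})$, which has degree at most
$-\theta^\ell$, multiplied on each side by a matrix of degree at most
$(\theta^\ell-1)/2$.

\emph{Step 2: the two new coordinates.} For each word $c$ except the last, take
the data $\ell,i,\varphi,\psi$ of the pair formed by $c$ and its successor. Here
$j=i+1$. Define
\begin{gather*}
\alpha_c=\ell M+M-i,\qquad \beta_c=\ell M+i,\\
\xi_c=z^{\kappa\alpha_c}\varphi,\qquad\eta_c=z^{\kappa\beta_c}\psi,\qquad
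E_c=\begin{bmatrix}1&\xi_c&\xi_c\eta_c\\0&I&\eta_c\\0&0&1\end{bmatrix}.
\end{gather*}
The new sequence is
\[
\tilde g_a=\Bigl(\prod_{c<a}E_c\Bigr)\,\mathrm{diag}(1,\gamma_a,1),
\]
with the factors in increasing order. These matrices are polynomial and upper
unitriangular. Since $1\le\alpha_c,\beta_c\le hM-1$, they and their inverses
have degree at most $2\kappa(hM-1)+2H\le6hM\theta^h$. For $a<b$,
\[
J=\tilde g_a^{-1}\tilde g_b=
\begin{bmatrix}1&X\gamma_b&Z\\0&\gamma_a^{-1}\gamma_b&\gamma_a^{-1}Y\\0&0&1
\end{bmatrix},
\]
where $X=\sum_c\xi_c$, $Y=\sum_c\eta_c$ and $Z=\sum_{c\le c'}\xi_c\eta_{c'}$,
with $a\le c,c'<b$.

\emph{Step 3: the dominant terms.} Let $\ell,i,j,\varphi,\psi$ be the data of
the pair $a<b$. Between $a$ and $b$, no step changes a position above $\ell$.
The steps that change position $\ell$ are $i\to i+1,\dots,j-1\to j$, once each
and in this order.

The maximum $\alpha$ of $\alpha_c$ is attained only at the first of these steps,
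whose row vector is $\varphi$. The maximum $\beta$ of $\beta_c$ is attained only
at the last, whose column vector is $\psi$. The first does not come after the
last, so their product occurs in $Z$. Therefore
\begin{gather*}
X=z^{\kappa\alpha}(\varphi+\varphi'),\qquad Y=z^{\kappa\beta}(\psi+\psi'),\\
Z=z^{\kappa(\alpha+\beta)}(\varphi\psi+\zeta),
\end{gather*}
with $\deg\varphi',\deg\psi'\le H-\kappa$ and $\deg\zeta\le2H-\kappa<0$. In
particular $\deg(\varphi\psi+\zeta)\ge0$ and $Z\ne0$. Also,
\[
\frac{YX}{Z}-\frac{\psi\varphi}{\varphi\psi}=
\frac{(\psi'\varphi+\psi\varphi'+\psi'\varphi')(\varphi\psi)-\zeta\,\psi\varphi}
{(\varphi\psi)(\varphi\psi+\zeta)}
\]
has degree at most $4H-\kappa$.

Apart from its zero row and column, $J^\sharp$ consists of the blocks
\[
-\gamma_a^{-1}Y/Z,\quad-1/Z,\quad-X\gamma_b/Z,\quad
\gamma_a^{-1}(I-YX/Z)\gamma_b .
\]
The first three have degree at most $2H-\kappa<0$. By \eqref{eq:contract}, the
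last has degree at most $\max(-1,6H-\kappa)=-1$. \hfill$\square$
\end{pf}

\begin{thm}\label{thm:lower}
Let $\rho+2\le r\le2\rho$. Then, as $n\to\infty$,
\[
\log N^*(n)=\Omega\bigl((\log n)^{1+1/\lceil\rho/2\rceil}\bigr).
\]
If moreover $r\ge3(\rho+1)/2$, then $N^*(n)\ge2^{\lfloor n/(2\rho+2)\rfloor}$,
and hence $N^*(n)=2^{\Theta(n)}$.
\end{thm}

\begin{pf}
By Proposition~\ref{prop:criterion} and Remark~\ref{rem:realize}, it suffices to
find matrices with $\rho+1$ columns and at most $r$ rows, with a lead of at
least $\rho+1$ in each pair.

Let $k=\lceil\rho/2\rceil$, so that $\rho+2-2k\in\{1,2\}$. Start from a
$(\rho+2-2k)$-chain of length $2^h$ and height $1$. Apply
Proposition~\ref{prop:lift} $k$ times with the same $h$. By induction, after $l$
applications the length is $2^{h^{l+1}}$ and the height is at most $2^{c_lh^l}$,
for a constant $c_l\ge0$. Indeed, the next height is at most
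$6h\,2^{h^{l+1}}(3\cdot2^{c_lh^l})^h$. We end with a $(\rho+2)$-chain.
Lemma~\ref{lem:chainmodes} gives $2^{h^{k+1}}$ modes of order at most
$2^{ch^k}$, where $c$ depends only on $\rho$. Take
$h=\lfloor(c^{-1}\log n)^{1/k}\rfloor$.

For the second bound, let $h=\lfloor n/(2\rho+2)\rfloor$, and assume $h\ge1$.
Form the block diagonal matrix with $\lfloor(\rho+1)/2\rfloor$ copies of
\eqref{eq:exp}. If $\rho+1$ is odd, add the block
$z^{-1}[1\ \ \iota_a]^\top$, where the $\iota_a$ are distinct real numbers. This
block needs one state and contributes a lead of $1$. The resulting matrices have
$\lceil3(\rho+1)/2\rceil\le r$ rows and $\rho+1$ columns, need at most
$2h(\rho+1)\le n$ states, and have lead $\rho+1$ in each pair. The matching
upper bound is Theorem~\ref{thm:upper}. \hfill$\square$
\end{pf}

\section{Numerical example}\label{sec:example}

Take $m=4$, $\rho=3$, $\sigma=1$ and $n\ge4$. Table~\ref{tab:example} lists the
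consequences of Theorems~\ref{thm:exact}, \ref{thm:upper} and~\ref{thm:lower},
and of Proposition~\ref{prop:preview}. Each sensor added from $p=5$ to $p=9$
changes the type of growth under causal attacks.

\begin{table}[h]
\begin{center}
\caption{Largest size of a secure family}\label{tab:example}
\begin{tabular}{ccc}
$p$ & causal attacker & input known\\\hline
$\le5$ & $1$ & $1$\\
$6$ & $\lfloor n/4\rfloor+1$ & $2$\\
$7$ & between $2^{\Omega((\log n)^{3/2})}$ and $2^{O(\sqrt n)}$ & $2$\\
$8$ & between $2^{\lfloor n/8\rfloor}$ and $2^{O(n)}$ & $2$\\
$\ge9$ & unlimited & unlimited\\\hline
\end{tabular}
\end{center}
\end{table}

For instance, consider $1024$ modes under causal attacks. With five sensors no
order is sufficient. With six, the least possible order is $4092$. With eight,
two copies of \eqref{eq:exp} with $h=10$ give order $80$. With nine, order $4$
suffices.

\section{Conclusions}

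For noise-free modes and fixed attacked sets, we have bounded how far secure
mode distinguishability extends from generic to arbitrary causal actuator
attacks. With at most $2\sigma+2\rho$ sensors, the order of the modes limits
their number. The sensor counts at which this limit ceases to be polynomial and
ceases to be finite are determined exactly. The exponential upper bound is
attained, up to the constant in the exponent, for $3(\rho+1)/2\le r\le2\rho$.

For $\rho+2\le r<3(\rho+1)/2$ our two bounds do not match. In the part of this
range where $r\ge4(\rho+1)/3$, we do not know whether the growth is
subexponential. The estimator also relies on exact equalities, so the
corresponding count under measurement noise is a separate question.

\end{document}
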